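# Model Evolution Under a Sampled Neural Zeroth-Order Kernel: A Sharp Threshold in the Number of Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Neural Zeroth-order Kernel (NZK) describes zeroth-order (ZO) training through two random directions, one for the loss and one for the Jacobian. Its expectation is a multiple of the Neural Tangent Kernel (NTK), but an average over finitely many pairs of directions is in general not even symmetric. We determine how many pairs are needed for descent with this average to converge. For an NTK of rank $r$, a model with $d$ parameters, and directions with correlation $\rho$, the threshold is

$$B_\star=\frac{r(d+2)}{1+(d+1)\rho^2}.$$

Above it, training converges at the first-order rate up to constants, however ill-conditioned the NTK is. Below it, under a mild bound on $d$ and the condition number, no learning rate works. With $B>B_\star$ pairs, test predictions carry Gaussian noise whose variance is proportional to $B_\star/(B-B_\star)$.

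## 1 Introduction and Related Work

ZO methods train a model from forward passes alone (Nesterov & Spokoiny, 2017). Zhang et al. (2026) introduced the NZK to study them in function space, in analogy with the NTK (Jacot et al., 2018). They showed that the expected NZK of a linear or linearized model is constant, which gives a closed form for training under squared loss. They also showed that sharing one vector between the two directions multiplies the expected kernel by $d+2$.

Their experiments replace the expectation by an average over 10,000 draws. As the expectation does not depend on time, such an average can be formed once and reused. We ask how many draws this requires. The question is delicate because the averaged kernel can have complex eigenvalues, and a single one with negative real part causes divergence.

Li et al. (2026) bound the entrywise error of the symmetric, one-direction ZO kernel. Song et al. (2026) characterize mean-square stability when directions are redrawn at each step. Neither treats the spectrum of a fixed non-symmetric average.

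The closest results come from random matrix theory. Akemann et al. (2021) found the limiting spectrum of complex non-Hermitian Wishart matrices. Its edge crosses the origin at the value of $B_\star$ for an identity NTK and fixed $\rho>0$. Gibbs et al. (2018) argued, by the cavity method and simulations, that positive species abundances do not change May's (1972) stability criterion. We use their observation that $|p/(p+\omega)|\le1$ for $p>0$ and $\operatorname{Re}\omega\ge0$. Related formulas for spectral boundaries appear in Ahmadian et al. (2015) and Bousseyroux & Potters (2026). Rigorous no-outlier theorems (Bordenave & Capitaine, 2016; Bandeira et al., 2023), applied at a single scale, allow an error that is small relative to the largest eigenvalue. That does not decide the signs of the much smaller eigenvalues of an ill-conditioned kernel.

Our contributions are: **(1)** convergence above $B_\star$ for every NTK; **(2)** a matching converse; **(3)** the limit law of test predictions above the threshold.

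## 2 Preliminary

Let $f(x;\theta)=\langle\theta,x\rangle$ with $\theta\in\mathbb R^d$, and let $J\in\mathbb R^{N\times d}$ have the training inputs as rows. The NTK is $K=JJ^\top$, with nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_r$. For this model the NZK is

$$K_{\zeta,z}(x,x')=\langle\zeta,x\rangle\langle z,x'\rangle\langle\zeta,z\rangle .$$

We take $\zeta=\rho z+\sqrt{1-\rho^2}\,z'$, with $z,z'$ independent standard Gaussian vectors and $\rho\in[0,1]$. The independent and shared schemes of Zhang et al. are $\rho=0$ and $\rho=1$. Wick's formula gives

$$\mathbb E\,\langle\zeta,z\rangle\zeta z^\top=\gamma I,\qquad \gamma=1+(d+1)\rho^2 .$$

Draw $B$ independent pairs and set

$$\widehat M=\frac1{\gamma B}\sum_{b=1}^B\langle\zeta_b,z_b\rangle\,\zeta_bz_b^\top,\qquad \widehat K=J\widehat MJ^\top .$$

Absorb the factor $\gamma/N$ into the learning rate $\eta$. Under squared loss, the model and its vector $e_t$ of training residuals evolve by

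$$f_{t+1}(x)=f_t(x)-\eta\,x^\top\widehat MJ^\top e_t,\qquad e_{t+1}=(I-\eta\widehat K)e_t. \tag{1}$$

First-order (FO) training is the case $\widehat M=I$. Neither method changes the part of $e_0$ in $\ker K$, so we assume $e_0\in\operatorname{range}K$.

Throughout, $\delta\in(0,1)$ is fixed. "With high probability" (w.h.p.) means with probability tending to one as $r\to\infty$, uniformly over all $N,d,\rho,B,J$ satisfying the hypotheses. Positive constants $c,C$ depend only on $\delta$, or on the parameters fixed in the statement at hand.

## 3 Sampled Neural Zeroth-Order Kernel

### 3.1 Evolution of linear models under a sampled kernel

Put $B_\star=r(d+2)/\gamma$. The first result needs no assumption on the data.

**Theorem 1.** *If $B\ge(1+\delta)B_\star$, then w.h.p., for all $e_0$, all $0<\eta\le c/\lambda_1$ and all $t\ge0$,*

$$|e_t|\le C(1-c\eta\lambda_r)^t|e_0|.$$

Up to constants this is the FO rate, and the constants do not depend on the condition number. The threshold cannot be lowered.

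**Theorem 2.** *Suppose $B\le(1-\delta)B_\star$ and $d\lambda_1/\lambda_r\le\exp(r^{1/3})$. Fix $e_0\ne0$. Then w.h.p. there is no $\eta>0$ for which $e_t\to0$. If also $B\ge r$, then w.h.p. $\widehat K$ has at least $cr$ eigenvalues with negative real part, and $|e_t|\to\infty$ for every $\eta>0$.*

The scale factor $\gamma$ of the expected NZK can be imitated by changing the learning rate. Its effect on the threshold cannot. Correlating the directions divides the required number of pairs by exactly $\gamma$: independent directions need about $r(d+2)$ pairs, and shared directions need about $r$.

Above the threshold, the sampled kernel fits the same training values as FO training but predicts differently elsewhere. Let

$$v(x)=|x|^2-x^\top J^\top K^+Jx$$

be the posterior variance at $x$ of the Gaussian process whose covariance is the NTK.

**Theorem 3.** *Let $r\to\infty$ with $B/B_\star\to\nu\in(1,\infty)$ and $0<\eta\le c/\lambda_1$, where $c=c(\nu)$. For deterministic $e_0\neq0$ and $x$ with $v(x)>0$,*

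$$\frac{f_\infty(x)-f_\infty^{\rm FO}(x)}{\sqrt{v(x)\,e_0^\top K^+e_0/r}}\ \Longrightarrow\ \mathcal N\Big(0,\frac1{\nu-1}\Big).$$

For $\rho=1$ this is the familiar variance peak of random features at $B=r$ (compare Belkin et al., 2020). Decorrelating the directions moves the peak to $B_\star$.

### 3.2 Extension to linearized neural networks

A linearized network has the form $f(x;\theta_0)+\langle\varphi(x),\theta-\theta_0\rangle$. Here $\varphi(x)$ is the gradient at $\theta_0$, or a ZO estimate of it made independently of the $B$ pairs. Finite differences in $\theta$ are exact for this model, so (1) holds with $\varphi(x)$ in place of $x$. Conditioning on $\varphi$, all three theorems apply unchanged. The architecture enters the threshold only through $r$ and $d$.

## 4 Examples

**Convergence without positivity.** Let $\rho=0$ and $B/B_\star\to\nu\in(1,2)$. Appendix A shows that, after whitening by $K$, the sampled kernel is $I+\nu^{-1/2}G+o(1)$. Here and below, $G$ is an $r\times r$ matrix with independent $\mathcal N(0,1/r)$ entries. The symmetric part has least eigenvalue $1-\sqrt{2/\nu}+o(1)<0$. Hence some residual grows in the first step for every $\eta>0$, and yet training converges. An argument based on monotone decrease of the loss would miss the threshold by a factor of two.

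**Random ecosystems.** The proof of Theorem 1 also gives the exponential stability estimate that Gibbs et al. (2018) observed numerically, for uncorrelated Gaussian interactions and abundances independent of them.

**Corollary 4.** *Fix $0\le\sigma<1$. For large $r$ and every positive diagonal matrix $\Lambda$, with probability at least $1-e^{-cr}$, all eigenvalues of $\Lambda(I+\sigma G)$ have real part at least $c\min_k\Lambda_{kk}$.*

## 5 Conclusion

A sampled NZK becomes usable at $B_\star=r(d+2)/\gamma$ pairs, and the same number governs its noise at test points. We have not treated the window $B=(1+o(1))B_\star$. We have also not removed the bound on $d\lambda_1/\lambda_r$ from the converse.

## References

- Ahmadian, Fumarola, Miller. Properties of networks with partially structured and partially random connectivity. *Phys. Rev. E*, 2015.
- Akemann, Byun, Kang. A non-Hermitian generalisation of the Marchenko–Pastur distribution: from the circular law to multi-criticality. *Ann. Henri Poincaré*, 2021.
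- Bandeira, Boedihardjo, van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 2023.
- Belkin, Hsu, Xu. Two models of double descent for weak features. *SIAM J. Math. Data Sci.*, 2020.
- Bordenave, Capitaine. Outlier eigenvalues for deformed i.i.d. random matrices. *Comm. Pure Appl. Math.*, 2016.
- Bordenave, Chafaï, García-Zelada. Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probab. Theory Relat. Fields*, 2022.
- Bousseyroux, Potters. Spectral properties of deterministic matrices multiplied by rotationally invariant random non-Hermitian ensembles. arXiv:2609.03618, 2026.
- Edelman. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.*, 1988.
- Gibbs, Grilli, Rogers, Allesina. Effect of population abundances on the stability of large random ecosystems. *Phys. Rev. E*, 2018.
- Jacot, Gabriel, Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
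- Kane. The correct exponent for the Gotsman–Linial conjecture. *Comput. Complexity*, 2014.
- Li, Ying, Liu, Yang. Learning dynamics of zeroth-order optimization: a kernel perspective. arXiv:2605.03373, 2026.
- May. Will a large complex system be stable? *Nature*, 1972.
- Nesterov, Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.
- Song, Zhang, Li, He, Muehlebach, Oh. Zeroth-order optimization at the edge of stability. arXiv:2604.14669, 2026.
- Tropp. The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*, 2016.
- Zhang, Cheng, Ding, Wang, Lei, Yu, Wu, Wong. Model evolution under zeroth-order optimization: a neural tangent kernel perspective. arXiv:2603.21169, 2026.

# Appendix

## A Additional Discussions

### A.1 Gaussian structure of the sampled kernel

Write $J=U\Lambda^{1/2}V^\top$ with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$. On $\operatorname{range}K$, the sampled kernel acts as

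$$\widetilde K=\Lambda^{1/2}A\Lambda^{1/2},\qquad A=V^\top\widehat MV .$$

Set

$$\beta=\frac{B_\star}B,\qquad \phi=\frac rB,\qquad \sigma^2=\beta-\phi=\frac{r(d+1)(1-\rho^2)}{\gamma B}.$$

Let $v_b=V^\top z_b$ and $a_b=\langle\zeta_b,z_b\rangle/|z_b|$, and let $\mathcal F$ be generated by all $z_b$ and $a_b$. With new independent standard normals $\chi_b$, define

$$\alpha_b=\frac{\sqrt{1-\rho^2}\,a_b|z_b|}{\gamma B},\qquad S=\frac1{\gamma B}\sum_ba_b^2v_bv_b^\top,$$

$$\Sigma=r\sum_b\alpha_b^2v_bv_b^\top,\qquad X'=\sum_b\chi_b\frac{\alpha_b}{|z_b|}v_bv_b^\top .$$

**Lemma 5.** *Let $B\ge r$. Given $\mathcal F$, the matrices $X=A-S$ and $X'$ are independent, centered and Gaussian. Moreover*

$$A+X'=S+G\Sigma^{1/2}$$

*with $G$ independent of $\mathcal F$. If $B\le d^5$, then w.h.p.*

$$(1-d^{-2/5})\sigma^2S\preceq\Sigma\preceq(1+d^{-2/5})\sigma^2S. \tag{2}$$

*Proof.* Let $\hat z_b=z_b/|z_b|$, and let $z_b''$ be the projection of $z_b'$ orthogonal to $z_b$. Then $\zeta_b=a_b\hat z_b+\sqrt{1-\rho^2}z_b''$, so $X=\sum_b\alpha_bV^\top z_b''v_b^\top$. The vectors $z_b''+\chi_b\hat z_b$ are independent standard Gaussians, independent of $\mathcal F$. Thus, given $\mathcal F$, the matrix $X+X'$ has independent $\mathcal N(0,\Sigma/r)$ rows. Finally,

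$$\Sigma=\frac{\sigma^2}{\gamma B}\sum_b\frac{|z_b|^2}{d+1}\,a_b^2v_bv_b^\top ,$$

and (2) follows from chi-square tails and a union bound. ∎

### A.2 The symmetric component

**Lemma 6.** *(a) If $(1+\delta)B_\star\le B\le d^5$, then w.h.p. $\|S\|,\|S^{-1}\|\le C$, $\|X'\|=o(1)$, and*

$$\tfrac1r\operatorname{tr}S^{-1}=(1-\phi)^{-1}+o(1),\qquad \tfrac1r\operatorname{tr}S^{-2}=(1-\phi)^{-3}+o(1).$$

*(b) If $r\le B\le(1-\delta)B_\star$, put $\Gamma=S/\sigma^2$. For some $y_0=y_0(\delta)>0$, w.h.p.*

$$\operatorname{tr}\Gamma\le Cr,\qquad \operatorname{tr}(\Gamma+y_0)^{-1}\ge(1+\delta/4)r .$$

*Proof.* We may pass to subsequences along which $\phi$ converges. We have $\mathbb ES=\mathbb EA=I$. Also $a_b$ is $\rho|z_b|$ plus an independent $\mathcal N(0,1-\rho^2)$ variable, so w.h.p. $\max_b|a_b-\sqrt{\gamma-1}|\le\log d$. Consequently, if $\gamma\ge\sqrt d$, then $S$ is within a factor $1+o(1)$, in the positive semidefinite order, of the Wishart matrix $B^{-1}\sum_bv_bv_b^\top$.

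(a) For independent centered symmetric $r\times r$ matrices $Y_b$, Tropp (2016) gives

$$\mathbb E\Big\|\sum_b Y_b\Big\|\le C\sqrt{\log r}\,\Big\|\sum_b\mathbb EY_b^2\Big\|^{1/2}+C\log r\,\big(\mathbb E\max_b\|Y_b\|^2\big)^{1/2}.$$

Apply this to the centered versions of $B^{-1}w_bv_bv_b^\top$, where $w_b$ is $a_b^2/\gamma$ or $\chi_ba_b/\sqrt\gamma$. Both weights have $L^p$ norm at most $Cp$. By Hölder's inequality the variance is at most $C\phi$. Taking $p\asymp\log d$ bounds the last bracketed factor by $C\phi\log^2d$. Hence

$$\mathbb E\|S-I\|\le C\sqrt\phi\log^3d,\qquad \mathbb E\|X'\|\le C\sqrt{\phi/\gamma}\,\log^3d .$$

Since $\phi/\gamma\le1/d$, we get $\|X'\|=o(1)$. If $\gamma<\sqrt d$, then $\phi\le d^{-1/2}$ and $\|S-I\|=o(1)$. Otherwise use the Wishart comparison. As $\phi\le1/(1+\delta)$, the claims follow from the Marchenko–Pastur law and the convergence of the extreme eigenvalues to $(1\pm\sqrt\phi)^2$.

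(b) Here $\beta\ge1+\delta$ and $\sigma^2\ge\delta$. Chebyshev's inequality gives $r^{-1}\operatorname{tr}S=1+o(1)$, which bounds $\operatorname{tr}\Gamma$. If $\sigma^2\ge1+\delta/2$, Jensen's inequality gives the second claim.

Otherwise $\phi>\delta/2$ and $\beta<3$, so $\gamma=(d+2)\phi/\beta\ge\delta d/6$ and the Wishart comparison applies. By the Marchenko–Pastur equation, $r^{-1}\operatorname{tr}(\Gamma+y)^{-1}=h+o(1)$, where $h>0$ solves

$$\frac{\phi y}{\sigma^2}h^2+\Big(\frac{1-\phi}{\sigma^2}+y\Big)h=1 .$$

Since $(1-\phi)/\sigma^2\le1/(1+\delta)$, we have $h\ge1+\delta/2$ when $y$ is small in terms of $\delta$. ∎

## B Detailed Proofs

We first prepare two ways to evaluate a determinant. The second moment below is classical; Bordenave et al. (2022) use such moments to exclude outliers. For a complex $r\times r$ matrix $T$, define

$$\Phi(T)=\max_{y\ge0}\big[\log\det(I+yT^*T)-ry\big].$$

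**Lemma 7.** *We have $\mathbb E|\det(I+GT)|^2\le e(r+1)e^{\Phi(T)}$. If $\|T\|_F^2\le\vartheta r$ with $\vartheta<1$, this expectation is at most $1/(1-\vartheta)$.*

*Proof.* Distinct minors of $G$ are orthogonal in $L^2$, and a minor of order $k$ has second moment $k!/r^k$. The Cauchy–Binet formula therefore gives

$$\mathbb E|\det(I+GT)|^2=r\int_0^\infty e^{-ry}\det(I+yT^*T)\,dy .$$

For the second claim, bound the determinant by $e^{ry\vartheta}$. For the first, bound it by

$$(1+1/r)^r\det\Big(I+\frac{ry}{r+1}T^*T\Big)\le e^{1+\Phi(T)+r^2y/(r+1)}. \qquad∎$$

Identify $\mathbb C^r$ with $\mathbb R^r\otimes\mathbb R^2$, and let $\xi$ be a standard Gaussian vector in this real space. For a complex matrix $H$, put

$$Z_H(\Omega)=(2\pi)^{-r}\int_\Omega e^{-|Hu|^2/2}\,du .$$

When $H$ is invertible,

$$|\det H|^2Z_H(\Omega)=\mathbb P_\xi(H^{-1}\xi\in\Omega). \tag{3}$$

Let $Q(u)$ be $1/r$ times the Gram matrix of $\operatorname{Re}Tu$ and $\operatorname{Im}Tu$. For a $2\times2$ covariance $\Xi$, let $p_\Xi$ be the density of $r$ independent $\mathcal N(0,\Xi)$ coordinates. The coordinates of $GTu$ are independent $\mathcal N(0,Q(u))$, so

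$$\mathbb EZ_{I+GT}(\Omega)=\int_\Omega p_{I+Q(u)}(u)\,du. \tag{4}$$

**Lemma 8.** *For $q\ge1$ and $r\ge4$, the set $\{|Tu|^2\le qr\}$ splits into at most $(Crq)^3$ cells $\Omega_\Xi$, on each of which*

$$Q(u)\preceq\Xi\preceq\tfrac32I+Q(u),\qquad p_{I+Q(u)}(u)\le e^2p_\Xi(u).$$

*Proof.* Take a $1/r$-net of the three-dimensional set $\{Q\succeq0:\operatorname{tr}Q\le q\}$. Assign $u$ to a net point $Q'$ nearest to $Q(u)$, and put $\Xi=(1+1/r)I+Q'$. Then $I+Q(u)\preceq\Xi\preceq(1+2/r)I+Q(u)$. The density ratio is thus at most $(1+2/r)^r$. ∎

### B.1 Proof of Theorem 1 and Corollary 4

For one matrix $T$, the next lemma is a no-outlier estimate of a known type. We give a direct proof that covers a whole family.

**Lemma 9.** *Fix $\vartheta<1$ and $L\ge1$. Let $\mathcal T\ni0$ be a connected deterministic set of matrices with $\|T\|\le L$ and $\|T\|_F^2\le\vartheta r$. Suppose that for each $\varepsilon\in(0,1)$ it contains an $\varepsilon$-net, in operator norm, of size at most $Lr/\varepsilon^2$. For large $r$, with probability at least $1-e^{-cr}$, we have $\|G\|\le3$ and*

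$$\sup_{T\in\mathcal T}\|(I+GT)^{-1}\|\le C .$$

*Proof.* Fix $T$ and put $H=I+GT$. Let $q_0=6/(1-\vartheta)$ and $\Omega=\{q_0r\le|Tu|^2\le r^4\}$.

On a nonempty piece $\Omega\cap\Omega_\Xi$, we have $\operatorname{tr}\Xi\ge q_0$ and

$$|Tu|^2\ge r(\operatorname{tr}\Xi-3)\ge\tfrac{1+\vartheta}2\,r\operatorname{tr}\Xi .$$

Under $p_\Xi$, the variable $|Tu|$ has second moment at most $\vartheta r\operatorname{tr}\Xi$. It is an $L\sqrt{\operatorname{tr}\Xi}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration bounds the $p_\Xi$-measure of the piece by $e^{-4c_1r}$, with $c_1=c_1(\vartheta,L)>0$. By (4) and Lemma 8, $\mathbb EZ_H(\Omega)\le e^{-3c_1r}$.

Lemma 7 and the Cauchy–Schwarz and Markov inequalities now show that, outside an event of probability $Ce^{-c_1r}$,

$$|\det H|^2Z_H(\Omega)\le e^{-c_1r}.$$

Suppose this holds, that $\|G\|\le3$, and that $s_{\min}(H)\ge1/r$. Put $Y=TH^{-1}$, so that $\|Y\|\le Lr$. By (3),

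$$\mathbb P_\xi(|Y\xi|^2\ge q_0r)\le e^{-c_1r}+\mathbb P(|\xi|>r/L)\le e^{-c_1r/2}.$$

Projecting $\xi$ on a top right singular vector of $Y$ shows that the left side is at least $\exp(-q_0r/(2\|Y\|^2))$. Hence $\|Y\|^2\le q_0/c_1$. Since $H^{-1}=I-GY$, we obtain $s_{\min}(H)>s_0$ for a constant $s_0\in(0,1)$. Using $\mathbb P(\|G\|>3)\le e^{-r/2}$, we have proved

$$\mathbb P\big(1/r\le s_{\min}(I+GT)\le s_0\big)\le e^{-cr}.$$

Exclude this event on an $s_0/12$-net of $\mathcal T$. The continuous function $s_{\min}(I+GT)$ equals $1$ at $T=0$. If it ever took the value $s_0/2$, it would lie in $[s_0/4,3s_0/4]$ at a net point. By connectedness it therefore exceeds $s_0/2$ everywhere. ∎

**Lemma 10.** *Suppose $\|A\|\le L$ and $\|(\omega\Lambda^{-1}+A)^{-1}\|\le L$ whenever $\operatorname{Re}\omega\ge0$. Then all eigenvalues of $\widetilde K$ have real part at least $c\lambda_r$, and*

$$\|(I-\eta\widetilde K)^t\|\le C(1-c\eta\lambda_r)^t\qquad(0<\eta\le c/\lambda_1).$$

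*Proof.* Let $E=A-I$ and $D(\omega)=\Lambda(\omega+\Lambda)^{-1}$, with $D(\infty)=0$. The identity

$$(I+D(\omega)E)^{-1}=I-(\omega\Lambda^{-1}+A)^{-1}E$$

bounds this inverse on the closed right half-plane. By a Neumann series, it stays bounded if $D(\omega)$ is perturbed by a sufficiently small constant.

Put $\ell_-=c\lambda_r$ and $\ell_+=\lambda_1/c$, with $c\le1/4$. Let $\mathcal D$ be the open disc with diameter $[\ell_-,\ell_+]$. For $\mu\notin\mathcal D$, the point

$$\omega=\ell_+\frac{\ell_--\mu}{\ell_+-\mu}$$

lies in the closed right half-plane or is $\infty$. The $k$-th diagonal entries $h$ of $D(\omega)$ and $h'$ of $D(-\mu)$ satisfy

$$h'=\frac{(1+\varepsilon_+)h-\varepsilon_+}{1-\varepsilon_+-(\varepsilon_--\varepsilon_+)h},\qquad \varepsilon_-=\frac{\ell_-}{\lambda_k}\le c,\quad\varepsilon_+=\frac{\lambda_k}{\ell_+}\le c .$$

As $|h|\le1$, this gives $|h'-h|\le8c$. For small $c$, then, $(I+D(-\mu)E)^{-1}$ is bounded outside $\mathcal D$.

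With $F_\mu=\Lambda^{1/2}(\Lambda-\mu)^{-1}$, the Woodbury identity reads

$$(\widetilde K-\mu)^{-1}=(\Lambda-\mu)^{-1}-F_\mu E(I+D(-\mu)E)^{-1}F_\mu .$$

So the spectrum lies in $\mathcal D$. For any polynomial $g$, Cauchy's formula and Cauchy–Schwarz give

$$\|g(\widetilde K)-g(\Lambda)\|\le C\sup_{\mathcal D}|g|\cdot\max_k\oint_{\partial\mathcal D}\frac{\lambda_k\,|d\mu|}{|\lambda_k-\mu|^2}.$$

By the Poisson integral formula, the last integral equals

$$\frac{\pi\lambda_k(\ell_+-\ell_-)}{(\lambda_k-\ell_-)(\ell_+-\lambda_k)}\le\frac\pi{(1-c)^2}.$$

Take $g(\mu)=(1-\eta\mu)^t$. For $\eta\le1/\ell_+$, its supremum on $\mathcal D$ is $(1-\eta\ell_-)^t$. ∎

*Proof of Theorem 1.* If $B>d^5$, then $\mathbb E\|A-I\|_F^2\le Cd^4/B\to0$, and Lemma 10 applies directly. Otherwise condition on $\mathcal F$, and define

$$P=S^{1/2}\Lambda S^{1/2},\qquad W(\omega)=P(\omega+P)^{-1},$$

$$T(\omega)=\Sigma^{1/2}(\omega\Lambda^{-1}+S)^{-1}=\Sigma^{1/2}S^{-1/2}\,W(\omega)\,S^{-1/2}. \tag{5}$$

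For $\operatorname{Re}\omega\ge0$ we have $\|W(\omega)\|\le1$. By (2) and Lemma 6(a), $\|T(\omega)\|\le C$ and

$$\frac1r\|T(\omega)\|_F^2\le\frac{\beta-\phi}{1-\phi}+o(1)\le\beta+o(1).$$

This is bounded away from $1$.

The family has small nets whatever the conditioning of $P$. Indeed, for $\omega=\tau e^{i\psi}$ and an eigenvalue $p$ of $P$, the function $w=p/(p+\omega)$ satisfies

$$|\partial_\psi w|=\tau|\partial_\tau w|\le\frac{p\tau}{p^2+\tau^2}.$$

Thus $W$ is $\frac12$-Lipschitz in $\psi$, and each curve $\tau\mapsto W$ has length at most $\pi r/2$. This gives $\varepsilon$-nets of size $Cr/\varepsilon^2$.

Apply Lemma 9 to the matrices $T(\omega)$ together with $T(\infty)=0$. We have

$$\omega\Lambda^{-1}+A=(I+GT(\omega))(\omega\Lambda^{-1}+S)-X',$$

where $\|(\omega\Lambda^{-1}+S)^{-1}\|\le\|S^{-1}\|$ and $\|X'\|=o(1)$. So the hypotheses of Lemma 10 hold w.h.p. ∎

For Corollary 4, repeat the argument with $S=I$, $\Sigma=\sigma^2I$ and $X'=0$. The only exceptional event is that of Lemma 9. ∎

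### B.2 Proof of Theorem 2

If $B<r$, then $e_t-e_0$ lies in the span of the $B$ Gaussian vectors $J\zeta_b$. Almost surely this span does not contain $e_0$, so $e_t\not\to0$.

From now on assume $r\le B\le(1-\delta)B_\star$. Then $B\le d(d+2)$ and $1-\rho^2\ge\delta$. Let $\mathcal G$ be the event that $s_{\min}([v_1,\dots,v_r])\ge1/d$ and, for all $b$,

$$|a_b|\ge d^{-3},\qquad 1\le|z_b|\le d,\qquad|\zeta_b|\le d .$$

It holds w.h.p. This follows from a union bound and the estimate $\mathbb P(s_{\min}\le\varepsilon/\sqrt r)\le C\varepsilon$ for a square standard Gaussian matrix (Edelman, 1988). On $\mathcal G$, the norms of $A,S,S^{-1},\Sigma$ are at most $d^C$.

**Lemma 11.** *For each fixed complex matrix $D$, $\ \mathbb E\big[1_{\mathcal G}\|(D+A)^{-1}\|^{1/2}\big]\le d^C$.*

*Proof.* We use a rotation argument of Kane (2014). Let $p$ be a nonzero complex polynomial of degree at most $n$, and let $g,g'$ be independent standard Gaussian vectors. Then $h(\psi)=p(g\cos\psi+g'\sin\psi)$ is a trigonometric polynomial. Factoring it gives

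$$|h'/h|\le n+\sum_{j\le2n}|e^{i\psi}-w_j|^{-1}$$

for some complex numbers $w_j$, and hence $\int_0^{2\pi}|h'/h|^{1/2}d\psi\le Cn$. Take expectations. Rotation invariance in $\psi$, followed by averaging over $g'$, gives

$$\mathbb E\big(|\nabla p(g)|/|p(g)|\big)^{1/2}\le Cn .$$

Condition on the $z_b$, and apply this to $p=\det(D+A)$, a polynomial of degree at most $2r$ in the $z_b'$. It is nonzero, as one sees by taking $\zeta_b$ to be a large multiple of $z_b$. With $R=(D+A)^{-1}$ and $s_b=\langle\zeta_b,z_b\rangle$,

$$\frac{\nabla_{z_b'}p}{p}=\frac{\sqrt{1-\rho^2}}{\gamma B}\,(s_bI+z_b\zeta_b^\top)VR^\top v_b .$$

The matrix in parentheses has inverse $s_b^{-1}\big(I-z_b\zeta_b^\top/(2s_b)\big)$. On $\mathcal G$ we therefore have $|R^\top v_b|\le d^C|\nabla p|/|p|$ for every $b$. The bound on $s_{\min}([v_1,\dots,v_r])$ then gives $\|R\|\le d^C|\nabla p|/|p|$. ∎

Keep the notation (5), and define

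$$\kappa(\omega)=\frac{\det(\omega\Lambda^{-1}+A)}{\det(\omega\Lambda^{-1}+S)} .$$

**Lemma 12.** *For each fixed $\omega$ with $\operatorname{Re}\omega\ge0$,*

$$\mathbb E\Big[1_{\mathcal G}\big|\log|\kappa(\omega)|^2-\Phi(T(\omega))\big|\Big]\le C\log d .$$

*Proof.* Condition on $\mathcal F$. Write $R_0=(\omega\Lambda^{-1}+S)^{-1}$, $T=T(\omega)$ and $H=I+XR_0$, so that $\kappa=\det H$.

*Upper bound.* The matrix $X'$ is a sum of rank-one matrices with independent centered coefficients $\chi_b$. A determinant is affine in each such coefficient, so $\kappa=\mathbb E_\chi\det(I+GT)$. Jensen's inequality and Lemma 7 give

$$\mathbb E[|\kappa|^2\mid\mathcal F]\le e(r+1)e^{\Phi(T)}.$$

Hence the positive part of $\log|\kappa|^2-\Phi(T)$ has mean $O(\log r)$.

*Lower bound.* Fix $u$ with $|Tu|^2\le qr$, and write $Q=Q(u)$. Regard $y_b=\alpha_bv_b^\top R_0u$ as a vector in $\mathbb R^2$, so that $Q=\sum_by_by_b^\top$. By Lemma 5, $XR_0u$ is centered Gaussian with covariance $I_r\otimes Q-\mathcal C'$, where

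$$\mathcal C'=\sum_b\frac{v_bv_b^\top}{|z_b|^2}\otimes y_by_b^\top\preceq I_r\otimes Q .$$

The eigenvalues of $(I_r\otimes(I+Q))^{-1}\mathcal C'$ lie in $[0,q/(1+q)]$. Their sum is at most $\operatorname{tr}[(I+Q)^{-1}Q]\le2q/(1+q)$. By concavity of $\log(1-x)$, subtracting $\mathcal C'$ from $I_r\otimes(I+Q)$ divides the determinant by at most $(1+q)^2$. Comparing Gaussian densities, we obtain

$$\mathbb E\big[(2\pi)^{-r}e^{-|Hu|^2/2}\mid\mathcal F\big]\le(1+q)\,p_{I+Q}(u). \tag{6}$$

On a cell $\Omega_\Xi$ we have $\operatorname{tr}\Xi^{-1}Q(u)\le2$. Under $p_\Xi$, the variable $r\operatorname{tr}\Xi^{-1}Q(u)$ has the law of $|\widetilde T\xi|^2$, where

$$\widetilde T=\operatorname{Re}T\otimes I_2+\operatorname{Im}T\otimes\Xi^{-1/2}\begin{pmatrix}0&-1\\1&0\end{pmatrix}\Xi^{1/2}.$$

Chernoff's bound gives $p_\Xi(\Omega_\Xi)\le e^{ry}\det(I+y\widetilde T^\top\widetilde T)^{-1/2}$ for every $y\ge0$.

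The last tensor factor in $\widetilde T$ has eigenvalues $\pm i$. Its Schur form shows that $\widetilde T$ is unitarily similar to a block triangular matrix with diagonal blocks $T$ and $\overline T$. Expand the determinant as a weighted sum of squared minors, and keep only the products of a minor of $T$ with a minor of $\overline T$. This gives

$$\det(I+y\widetilde T^\top\widetilde T)\ge\det(I+yT^*T)^2,$$

and hence $p_\Xi(\Omega_\Xi)\le e^{-\Phi(T)}$.

By (6) and Lemma 8, the variable

$$Z^*=\sum_{n\ge0}2^{-5n}Z_H(\{|Tu|^2\le2^nr\})$$

satisfies $\mathbb E[Z^*\mid\mathcal F]\le Cr^3e^{-\Phi(T)}$. Choose the least $n$ with $2^n\ge4(1+\|TH^{-1}\|)^2$. Then (3) and Markov's inequality give $|\kappa|^22^{5n}Z^*\ge1/2$. Thus

$$\Phi(T)-\log|\kappa|^2\le C+10\log(1+\|TH^{-1}\|)+\log(1+e^{\Phi(T)}Z^*).$$

Since $TH^{-1}=\Sigma^{1/2}(\omega\Lambda^{-1}+A)^{-1}$, Lemma 11 and Jensen's inequality finish the proof. ∎

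**Step 1: an identity for unstable eigenvalues.** For $\mu\ne0$,

$$\int_0^\infty\log\frac{|\mu+i\tau||\mu-i\tau|}{|\mu+\tau|^2}\,\frac{d\tau}\tau=-\frac{\pi^2}4+2\pi\Big(|\arg\mu|-\frac\pi2\Big)_+ .$$

To check this, scale to $|\mu|=1$ and use the symmetry $\tau\mapsto1/\tau$. Then apply

$$\int_0^1\log|1+\tau e^{i\psi}|\,\frac{d\tau}\tau=\frac{\pi^2}{12}-\frac{\psi^2}4\qquad(|\psi|\le\pi).$$

Let $\mu_j$ be the eigenvalues of $\widetilde K$, and let $0<p_1\le\dots\le p_r$ be those of $P$. Then $\kappa(\omega)=\prod_j(\omega+\mu_j)/(\omega+p_j)$, and $|\kappa(i\tau)|=|\kappa(-i\tau)|$. Therefore

$$2\pi\sum_j\Big(|\arg\mu_j|-\frac\pi2\Big)_+=\int_0^\infty\log\frac{|\kappa(i\tau)|^2}{|\kappa(\tau)|^2}\,\frac{d\tau}\tau. \tag{7}$$

It suffices to show that (7) is at least $cr$, since each eigenvalue contributes at most $\pi^2$.

**Step 2: reduction to $\Phi$.** By Lemma 11 with $D=0$, w.h.p. all $|\mu_j|$ and $p_j$ lie in $[\lambda_rd^{-C},\lambda_1d^C]$. For a large constant $C_0$, the part of (7) outside

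$$\mathcal I=[\lambda_rd^{-C_0},\lambda_1d^{C_0}]$$

is then $O(r/d)$. By hypothesis, $\int_{\mathcal I}d\tau/\tau=O(r^{1/3})$ and $\log d\le r^{1/3}$. By Lemma 12, Fubini's theorem and Markov's inequality, replacing $\log|\kappa|^2$ by $\Phi(T)$ on $\mathcal I$ w.h.p. costs $o(r)$.

By (2), $\Phi(T(\omega))$ differs by at most $2rd^{-2/5}$ from

$$F(\omega)=\max_{y\ge0}\big[\log\det(\Gamma+y|W(\omega)|^2)-ry\big]-\log\det\Gamma .$$

This error also integrates to $o(r)$. So w.h.p. (7) equals

$$\int_{\mathcal I}[F(i\tau)-F(\tau)]\,\frac{d\tau}\tau+o(r).$$

**Step 3: the integral is of order $r$.** Work in an eigenbasis of $P$. The matrix $|W(i\tau)|^2-W(\tau)^2$ is diagonal with entries $\Delta(\tau/p_k)$, where

$$\Delta(x)=\frac1{1+x^2}-\frac1{(1+x)^2}>0 .$$

In particular $F(i\tau)\ge F(\tau)$ for all $\tau$.

Fix a small $\varepsilon>0$, put $m=\lceil\varepsilon r\rceil$, and let $\tau\le\varepsilon p_m$. All but fewer than $\varepsilon r$ diagonal entries of $W(\tau)$ are at least $(1+\varepsilon)^{-1}$. The concave function maximized in $F(\tau)$ has, at $y_0$, the derivative

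$$\operatorname{tr}g\big(\Gamma^{-1/2}W(\tau)^2\Gamma^{-1/2}\big)-r,\qquad g(x)=\frac{x}{1+y_0x}.$$

The function $g$ is increasing, concave and bounded by $1/y_0$. Interlacing and Lemma 6(b) bound the derivative below by

$$(1+\varepsilon)^{-2}\big(1+\delta/4-\varepsilon/y_0\big)r-r,$$

which is positive for small $\varepsilon=\varepsilon(\delta)$. So the maximizer $y_\tau$ is at least $y_0$.

Use $y_\tau$ as a trial value in $F(i\tau)$. Concavity of $\log\det$, and the inequality $(Y^{-1})_{kk}\ge1/Y_{kk}$ for $Y\succ0$, give

$$F(i\tau)-F(\tau)\ge\sum_k\frac{y_\tau\,\Delta(\tau/p_k)}{\Gamma_{kk}+y_\tau}\ge\sum_k\frac{y_0\,\Delta(\tau/p_k)}{\Gamma_{kk}+y_0}.$$

For each $k\le m$, integrate the $k$-th term over $[\varepsilon p_k/2,\varepsilon p_k]\subset\mathcal I$. The total is at least

$$c\sum_{k\le m}\frac1{\Gamma_{kk}+y_0}\ge\frac{c\,m^2}{\operatorname{tr}\Gamma+my_0}\ge c'r .$$

This proves the claim about eigenvalues.

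**Step 4: divergence from the given residual.** Put $e=U^\top e_0$. The determinant $\det[e,\widetilde Ke,\dots,\widetilde K^{r-1}e]$ is a nonzero polynomial in $A$. As the pairs vary, $A$ can be any matrix with positive diagonal. To see this, take $z_1,\dots,z_r$ to be the columns of $V$, choose the corresponding $\zeta_b$ freely, and set the other pairs to zero. Hence the determinant is a nonzero polynomial in the pairs. Since $\rho<1$, it is almost surely nonzero.

Thus no left eigenvector of $\widetilde K$ annihilates $e$. If $\operatorname{Re}\mu<0$, then $|1-\eta\mu|>1$ for every $\eta>0$. The corresponding component of $e_t$ diverges. ∎

### B.3 Proof of Theorem 3

Put $w=\Lambda^{-1/2}U^\top e_0$, so that $|w|^2=e_0^\top K^+e_0$. By Theorem 1 we may sum (1), obtaining

$$f_\infty(x)=f_0(x)-x^\top\widehat MVA^{-1}w .$$

Write $x=VV^\top x+\sqrt{v(x)}\,n$, with $n$ a unit vector orthogonal to the columns of $V$. Then

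$$f_\infty(x)-f_\infty^{\rm FO}(x)=-\sqrt{v(x)}\,h^\top w,\qquad h^\top=n^\top\widehat MVA^{-1}.$$

Rotating all directions within the column space of $V$ shows that the law of $h$ is rotation invariant. It therefore suffices to prove $|h|^2\to1/(\nu-1)$ in probability.

Let $A_+=[V,n]^\top\widehat M[V,n]$. This is the matrix $A$ with $r+1$ in place of $r$, so its inverse is bounded w.h.p. by B.1. The last row of $A_+^{-1}$ is a multiple of $(-h^\top,1)$, which gives

$$1+|h|^2=\frac{(A_+^{-1}A_+^{-\top})_{r+1,r+1}}{(A_+^{-1})_{r+1,r+1}^2}. \tag{8}$$

The law of $A_+$ is invariant under orthogonal conjugation. By concentration on the sphere, each diagonal entry in (8) equals the corresponding normalized trace up to $o(1)$. We compute these traces, dropping the subscript.

Let $T=T(0)$. Then $r^{-1}\|T\|_F^2=\vartheta+o(1)$ with $\vartheta=(\beta-\phi)/(1-\phi)$, and

$$A^{-1}=S^{-1}(I+GT)^{-1}+o(1)$$

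in operator norm. Apply Lemma 9 to $\{\lambda T:\lambda\in\mathbb C,\ |\lambda|\le1+c\}$. Cauchy's estimate gives $\|(GT)^k\|\le C(1+c)^{-k}$ for all $k$, so the Neumann series may be summed term by term.

For a bounded $\mathcal F$-measurable matrix $D$ and fixed $k,l$, the Gaussian moment method gives, in probability,

$$\tfrac1r\operatorname{tr}\big[D(GT)^k\big((GT)^l\big)^\top\big]=1_{k=l}\,\vartheta^k\,\tfrac1r\operatorname{tr}D+o(1).$$

Indeed, the only leading Wick pairing is the nested pairing of each $G$ with a $G^\top$, which requires $k=l$. The variance tends to zero by the Gaussian Poincaré inequality.

Using Lemma 6(a) and $1-\vartheta=(1-\beta)/(1-\phi)$, we conclude that

$$\tfrac1r\operatorname{tr}A^{-1}=\frac1{1-\phi}+o(1),\qquad \tfrac1r\|A^{-1}\|_F^2=\frac1{(1-\phi)^2(1-\beta)}+o(1).$$

Substituting in (8) gives $|h|^2=\beta/(1-\beta)+o(1)\to1/(\nu-1)$. ∎
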